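\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Quasi-convexity of the semi-blind channel MSE:
a counterexample and a short proof of the sharp corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kammoun, Abed-Meraim and Affes state that
$F(x)=\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2}$ is quasi-convex on
$\mathbb{R}^+$, with a unique minimizer, for all positive $c_i$ and $d_i$.
This statement is false, so no proof of it at full strength exists. We give
a counterexample with $n=2$ that can be checked by hand, and we locate the
error in the original argument.

We then recover the whole conclusion when
$(\sqrt\kappa-2)(\sqrt\rho-2)<3$, where $\kappa$ measures the spread of the
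$d_i$ and $\rho$ that of the ratios $d_i/c_i$. This covers, for instance,
arbitrary $c_i$ when $\max d_i\le4\min d_i$. The proof uses one logarithmic
derivative and one elementary inequality, and the threshold cannot be
improved. For unrestricted coefficients, we show that a geometric grid still
finds the global minimum value to any prescribed relative accuracy.
\end{abstract}

\begin{IEEEkeywords}
Channel estimation, Counterexample, Minimum MSE, Quasi-convexity,
Regularization, Semi-blind estimation
\end{IEEEkeywords}

\section{Introduction}
An estimator built from two criteria needs a weight to balance them. In
semi-blind channel identification, one criterion comes from the pilots and
the other from the statistics of the received data. Buchoux \emph{et al.}
\cite{buchoux} choose the weight by a line search on the asymptotic mean
square error (MSE). Such a search is reliable if the MSE has only one local
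minimum.

In \cite{kaa}, Kammoun, Abed-Meraim and Affes reduce this question to the
study of
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2},\qquad c_i>0,\ d_i>0 .
\end{equation}
Their main result \cite[Theorem 4]{kaa} asserts that $F'$ always has exactly
one positive zero, that $F''$ is positive there, and hence that $F$ is
quasi-convex on $\mathbb{R}^+$. Their argument goes through derivatives of
arbitrarily high order, Stirling's formula, exponential polynomials and
Hurwitz's theorem.

In this paper, we show that the assertion is false. We then give a short
proof of its conclusion under an added hypothesis, and show that no weaker
hypothesis on the same two parameters would do.

The closest earlier work concerns ridge regression, where \eqref{eq:F}
appears, up to constants, as the prediction risk. Yilmaz and Heckel \cite{yh}
explain that U-shaped terms at different scales can add up to a
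double-descent curve, and they plot a two-term example. Our counterexample is
an exact instance of their mechanism. Timmermans and Alvarez \cite{ta} write
the stationarity condition with a ratio of two sums, which we also use. They
prove that the resulting fixed-point map is a contraction at sufficiently
small noise, and they display a numerical example with several critical
points. For a different function, the leave-one-out loss, Stephenson
\emph{et al.} \cite{sfub} obtain quasi-convexity when, among other
assumptions, the spectrum is close enough to flat. Finally, our
Lemma~\ref{lem:odds} is the two-point case of a known bound on total
variation in terms of Hilbert's projective metric \cite{rkw,cf}. We are not
aware of an earlier correction of \cite{kaa}, or of an earlier statement of
the threshold found here.

Section II recalls how $F$ arises. Section III contains the counterexample
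and the statements of the positive results. Section IV proves the corrected
theorem and its sharpness, and Section V concludes. The appendices treat the
grid search and the error in \cite{kaa}. No proof below relies on a result
of \cite{kaa}.

{\bf Notation:} $\mathbb{R}^+=[0,\infty)$, and $^{\mathrm H}$ is the
conjugate transpose. For $K\ge1$, we write
\[
\delta(K)=\frac{\sqrt K-1}{\sqrt K+1}\in[0,1).
\]

\section{The regularized semi-blind estimator}
We follow the account of \cite{buchoux} given in \cite{kaa}. The channel
estimate minimizes
\[
\|{\bf y}-{\bf Sh}\|^2+\lambda L\,{\bf h}^{\mathrm H}{\bf Qh}
\]
over ${\bf h}$. The first term is the least-squares fit to the pilots, the
second is a blind criterion computed from $L$ data symbols, and $\lambda$ is
the weight. Let $\gamma$ be the limiting ratio of data symbols to pilots. Up
to a positive factor and an additive constant, the asymptotic MSE is
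\[
\sum_{i=1}^n\frac{1+\lambda^2\gamma a_i}{(1+\lambda\gamma d_i)^2}.
\]
Here the $d_i$ are the nonzero eigenvalues of ${\bf Q}$, and the $a_i>0$ are
the corresponding diagonal entries of a second Hermitian matrix in an
eigenbasis of ${\bf Q}$. Putting $x=\lambda\gamma$ and $c_i=a_i/\gamma$ gives
\eqref{eq:F}.

As in \cite[Theorem 4]{kaa}, we treat $c_i$ and $d_i$ as arbitrary positive
numbers. We do not determine which of them occur for physical channels.

\section{When the mean square error is quasi-convex}
\begin{definition}
A function $f$ on $\mathbb{R}^+$ is quasi-convex if
$f(y)\le\max\{f(x),f(z)\}$ whenever $0\le x\le y\le z$.
\end{definition}

We first show that $F$ need not have this property.

\begin{theorem}\label{th:false}
Let $n=2$, $(d_1,d_2)=(1/9,\,9)$ and $(c_1,c_2)=(1/81,\,81)$. Then $F$ is not
quasi-convex, it has at least two global minimizers, and $F'$ has at least
three positive zeros.
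\end{theorem}
\begin{IEEEproof}
Put $\phi(t)=(1+t^2)/(1+t)^2$, so that $F(x)=\phi(x/9)+\phi(9x)$. For $t>0$
we have $\phi(1/t)=\phi(t)<1$. Hence $F(1/x)=F(x)$, and
\[
F(1/9)=F(9)=\tfrac12+\phi(81)<1.5<1.64=2\phi(9)=F(1).
\]
Thus $F$ is not quasi-convex. Since $F$ tends to $2$ at $0$ and at $\infty$,
it attains its minimum at some $x_*\in(0,\infty)$ with $x_*\ne1$, and then
also at $1/x_*$. Its maximum over $[1/9,9]$ is attained in the interior and
gives a third zero of $F'$.
\end{IEEEproof}

More terms allow more minima. For $F(x)=\sum_{i=1}^n\phi(T^ix)$ and
$1\le j\le n$, we have $F(T^{-j})\to n-\frac12$ and $F(T^{-j\pm1/2})\to n$ as
$T\to\infty$. So $F$ has at least $n$ local minima when $T$ is large.

To state what is true, note that
\begin{equation}\label{eq:Fp}
F'(x)=2\sum_{i=1}^n\frac{c_ix-d_i}{(1+d_ix)^3},
\end{equation}
so the $i$-th term of $F$ is smallest at $\xi_i=d_i/c_i$. Number the terms so
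that $d_1\le\dots\le d_n$, breaking ties in any way, and define
\[
\kappa=\frac{d_n}{d_1}\ge1,\qquad
\rho=\max_{i\le j}\frac{\xi_i}{\xi_j}\ge1 .
\]
Neither number changes when all the $c_i$ are multiplied by the same factor,
as happens when $\gamma$ varies. The following is our replacement for
\cite[Theorem 4]{kaa}.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:cond}
3\,\delta(\kappa)\,\delta(\rho)\le1,
\end{equation}
or equivalently $(\sqrt\kappa-2)(\sqrt\rho-2)\le3$. Then $F'$ has a unique
positive zero $x_0$, with $F'<0$ on $[0,x_0)$ and $F'>0$ on $(x_0,\infty)$.
In particular, $F$ is quasi-convex on $\mathbb{R}^+$ and $x_0$ is its only
local minimizer. If the inequality in \eqref{eq:cond} is strict, then also
$F''(x_0)>0$.
\end{theorem}

Since $\delta$ is increasing, $\delta<1$, $\delta(4)=1/3$ and
$\delta(7+4\sqrt3)=1/\sqrt3$, we obtain simple sufficient conditions.

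\begin{corollary}\label{cor}
All the conclusions of \cite[Theorem 4]{kaa} hold, for every $n$, in each of
these cases:
\begin{itemize}
\item $\max d_i\le4\min d_i$, whatever the $c_i$;
\item $\max\xi_i\le4\min\xi_i$, whatever the $d_i$;
\item $\xi_1\le\dots\le\xi_n$, for example when the $c_i$ are all equal;
\item $\kappa$ and $\rho$ are both less than $7+4\sqrt3\approx13.93$.
\end{itemize}
\end{corollary}

No condition on $(\kappa,\rho)$ weaker than \eqref{eq:cond} is sufficient.

\begin{theorem}\label{th:sharp}
For every pair $\kappa,\rho\ge1$ that violates \eqref{eq:cond}, some function
\eqref{eq:F} with these values of $\kappa$ and $\rho$ has a strict local
maximum at $x=1$, and so is not quasi-convex. When $\kappa=\rho$, one can
take $n=2$.
\end{theorem}

In particular, the constant $4$ in the first two cases of
Corollary~\ref{cor} is optimal. Even when \eqref{eq:cond} fails, the weight
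can be optimized with a guarantee.

\begin{theorem}\label{th:grid}
Let $c_i,d_i>0$ be arbitrary, and put $a=\min\xi_i$ and $b=\max\xi_i$. For
each $\beta>1$, one of the points $x=a\beta^j$, with
$j=0,1,\dots,\lceil\log_\beta(b/a)\rceil$, satisfies
\[
F(x)\le\frac{\beta+\beta^{-1}}{2}\,\min_{\mathbb{R}^+}F .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:grid}.
\end{IEEEproof}

For example, $\beta=1.1$ uses about $25$ points per decade and loses less
than $0.5\%$.

The proof of Theorem~\ref{th:main} has three steps.
\begin{itemize}
\item We write $F'=2N(R-1)$ with $N>0$, and compute the logarithmic
derivative of $R$.
\item We prove a one-line inequality.
\item We apply that inequality twice to see that $R$ is increasing.
\end{itemize}
Its equality case then yields Theorem~\ref{th:sharp}.

\section{Analysis of $F$}
\subsection{A closed form for the logarithmic derivative}
Separate the positive and negative terms in \eqref{eq:Fp}:
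\[
P(x)=\sum_{i=1}^n\frac{c_ix}{(1+d_ix)^3},\qquad
N(x)=\sum_{i=1}^n\frac{d_i}{(1+d_ix)^3}.
\]
With $R=P/N$, we have
\begin{equation}\label{eq:R}
F'=2N\,(R-1).
\end{equation}
Fix $x>0$. Let $p_i$ be the $i$-th term of $P(x)$ divided by $P(x)$, and let
$q_i$ be the $i$-th term of $N(x)$ divided by $N(x)$. Thus
$\sum p_i=\sum q_i=1$. Put
\[
u_i=\frac{d_ix}{1+d_ix},\qquad\text{so that } u_1\le\dots\le u_n .
\]
Termwise differentiation gives $xP'/P=1-3\sum p_iu_i$ and
$xN'/N=-3\sum q_iu_i$. Subtracting, and then summing by parts, we get
\begin{align}
\frac{xR'(x)}{R(x)}&=1-3\sum_{i=1}^n(p_i-q_i)u_i\nonumber\\
&=1-3\sum_{k=1}^{n-1}(u_{k+1}-u_k)(\bar p_k-\bar q_k),\label{eq:log}
\end{align}
where $\bar p_k=\sum_{j>k}p_j$ and $\bar q_k=\sum_{j>k}q_j$.

\subsection{An elementary inequality}
\begin{lemma}\label{lem:odds}
If $K\ge1$, $t>0$ and $0<s\le Kt$, then
\[
\frac{s}{1+s}-\frac{t}{1+t}\le\delta(K).
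\]
Equality holds for $t=1/\sqrt K$ and $s=Kt$.
\end{lemma}
\begin{IEEEproof}
The left side increases with $s$, and at $s=Kt$ it equals
\[
\frac{K-1}{K+1+Kt+1/t}\le\frac{K-1}{K+1+2\sqrt K}=\delta(K).
\]
The last inequality is an equality when $Kt=1/t$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
Lemma~\ref{lem:odds} with $s=d_nx$ and $t=d_1x$ gives
\[
u_n-u_1\le\delta(\kappa).
\]
Next, $p_i/q_i=x/(R(x)\xi_i)$, so $p_jq_i\le\rho\,p_iq_j$ whenever $i<j$.
Summing over all pairs with $i\le k<j$ gives
$\bar p_k(1-\bar q_k)\le\rho\,(1-\bar p_k)\bar q_k$. Lemma~\ref{lem:odds}
with $s=\bar p_k/(1-\bar p_k)$ and $t=\bar q_k/(1-\bar q_k)$ therefore gives
\[
\bar p_k-\bar q_k\le\delta(\rho).
\]
The increments $u_{k+1}-u_k$ are nonnegative and add up to $u_n-u_1$, so
\eqref{eq:log} yields
\begin{equation}\label{eq:key}
\frac{xR'(x)}{R(x)}\ge1-3\,\delta(\kappa)\,\delta(\rho)\qquad(x>0).
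\end{equation}

Under \eqref{eq:cond}, it follows that $R'\ge0$. Moreover $R(0)=0$, and
$R(x)\ge x/\max\xi_i\to\infty$ as $x\to\infty$. Being a nonconstant rational
function, $R$ is thus strictly increasing, and it takes the value $1$ at
exactly one point $x_0>0$. The signs of $F'$ now follow from \eqref{eq:R}.
Finally, $F''(x_0)=2N(x_0)R'(x_0)$, which is positive by \eqref{eq:key} when
\eqref{eq:cond} is strict.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:sharp}}
Put $\omega=\sqrt\kappa$ and let $\theta>0$. Take $m$ terms with
$(d_i,c_i)=(1/\omega,\,\theta/\omega)$, followed by $m'$ terms with
$(d_i,c_i)=(\omega,\,\theta\rho\omega)$. The two groups have
$\xi_i=1/\theta$ and $\xi_i=1/(\theta\rho)$, so $\kappa$ and $\rho$ take the
required values. Since $R$ is proportional to $\theta$, we can choose
$\theta$ so that $R(1)=1$, that is, $F'(1)=0$.

At $x=1$, the only nonzero increment in \eqref{eq:log} is
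$u_{m+1}-u_m=\delta(\kappa)$. Each term of the first group contributes
$\omega^2/(1+\omega)^3$ to $N(1)$, and each term of the second contributes
$\omega/(1+\omega)^3$. Hence
\[
\frac{\bar q_m}{1-\bar q_m}=t:=\frac{m'}{\omega m},\qquad
\frac{\bar p_m}{1-\bar p_m}=\rho t,
\]
and therefore
\[
\frac{F''(1)}{2N(1)}=R'(1)
=1-3\,\delta(\kappa)\left(\frac{\rho t}{1+\rho t}-\frac{t}{1+t}\right).
\]
At $t=1/\sqrt\rho$, the right side equals
$1-3\delta(\kappa)\delta(\rho)<0$. So $F''(1)<0$ whenever the rational number
$m'/m$ is close enough to $\sqrt{\kappa/\rho}$. If $\kappa=\rho$, take
$m=m'=1$.\hfill$\blacksquare$

The example of Theorem~\ref{th:false} is the case $\kappa=\rho=81$,
$m=m'=1$. Taking instead $\kappa=\rho=7+4\sqrt3$ gives equality in
\eqref{eq:cond} and $F'(1)=F''(1)=0$. Strictness is thus needed in the last
assertion of Theorem~\ref{th:main}.

\section{Conclusion}
A sum of fractions $(1+c_ix^2)/(1+d_ix)^2$ with positive coefficients can
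have several local minima, contrary to \cite[Theorem 4]{kaa}. It is
quasi-convex when $(\sqrt\kappa-2)(\sqrt\rho-2)\le3$, and this region of the
$(\kappa,\rho)$ plane is the largest possible.

For semi-blind estimation, the MSE therefore has a single local minimum in
the weight whenever the nonzero eigenvalues of ${\bf Q}$ lie within a factor
$4$ of one another, and more generally under \eqref{eq:cond}. In the other
cases, Theorem~\ref{th:grid} provides a guaranteed alternative to a local
search.

\appendices
\section{Proof of Theorem \ref{th:grid}}\label{app:grid}
By \eqref{eq:Fp}, $F'<0$ on $[0,a)$ and $F'>0$ on $(b,\infty)$. So $F$ has a
global minimizer $x_*\in[a,b]$, and $F'(x_*)=0$. Put $x=x_*e^s$ and
\[
\Phi(s)=F(x)=\sum_{i=1}^n\left[(1-u_i)^2+\frac{c_i}{d_i^2}\,u_i^2\right].
\]
Let $w$ be any one of the functions $u_i$ or $1-u_i$. Then $0<w<1$ and
$dw/ds=\pm w(1-w)$, whence
\[
\frac{d^2(w^2)}{ds^2}=w^2(4-6w)(1-w)\le4w^2 .
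\]
Therefore $\Phi''\le4\Phi$. Since $\Phi'(0)=0$, two integrations by parts
give, for $s$ of either sign,
\begin{multline*}
\Phi(s)-\Phi(0)\cosh 2s\\
=\frac12\int_0^s\sinh(2s-2y)\,\bigl(\Phi''(y)-4\Phi(y)\bigr)\,dy\le0 .
\end{multline*}
Some grid point has $|s|\le\frac12\ln\beta$, and at that point
$\cosh2s\le(\beta+\beta^{-1})/2$.\hfill$\blacksquare$

\section{The error in the original argument}
The proof in \cite{kaa} depends on Theorem 6 of that paper, according to
which $\sum_i(a_ix-b_i)e^{-\alpha_ix}$ has exactly one positive zero whenever
all the parameters are positive. This is also false. Consider
\[
f(x)=100(x-1)e^{-2x}+(x-10)e^{-x}
\]
and $g(x)=e^xf(x)=100(x-1)e^{-x}+x-10$. Then
\begin{align*}
g(1)&=-9<0, & g(2)&=100e^{-2}-8>0,\\
g(9)&=800e^{-9}-1<0, & g(10)&=900e^{-10}>0,
\end{align*}
so $f$ has at least three positive zeros.

The faulty step is the last one of \cite[Appendix C]{kaa}. For this $f$, the
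argument forms $g_m(x)=e^{-x/m}g(x)$ and uses Rolle's theorem to produce
several positive zeros of $g_m''$. It then invokes Hurwitz's theorem to
transfer them to the limit as $m\to\infty$, which here is
$g''(x)=100(x-3)e^{-x}$. But the convergence is only locally uniform, and
Hurwitz's theorem counts zeros in a fixed bounded region. As the only zero of
$g''$ is the simple zero at $3$, all but one of the zeros of $g_m''$ leave
every bounded region as $m\to\infty$. They are lost in the limit, and the
intended contradiction does not arise.

\end{document}
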